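\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\LS}{\textsc{LotSizing}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ints}[2]{\llbracket #1, #2 \rrbracket}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\begin{frontmatter}

\title{Range consistency for the capacitated lot-sizing constraint in time quadratic in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how the complexity of filtering the \LS{} global constraint grows with the number $T$ of periods. The constraint describes a capacitated single-item lot-sizing problem with budgets on the production, holding, setup and total costs. German, Cambazard, Gayon and Penz proved that bound consistency can be achieved in pseudo-polynomial time, by a method that is cubic in $T$ even when dominated labels are discarded. We achieve range consistency, which is stronger, in deterministic time $\tO(M^9T^2)$, where $M$ bounds the capacities and the cost coefficients. If the constraint keeps only two of its four cost variables, the time is $\tO(M^7T)$. The exponents of $T$ are optimal under the Strong Exponential Time Hypothesis: with any three of the budgets, satisfiability cannot be decided in time $O(T^{2-\varepsilon})$, even for $M=16$. The algorithm rests on two structural results. The cost vectors of production plans are convex up to an error that does not depend on $T$, and a single vector of Lagrangian multipliers serves to filter all the variables.
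\end{abstract}

\end{frontmatter}

\section{Introduction}

Production planning models often combine a lot-sizing structure with combinatorial side constraints. To handle such models in Constraint Programming (CP), German, Cambazard, Gayon and Penz \cite{german} introduced the global constraint \LS{}. Their main complexity result \cite[Theorem~2]{german} is that bound consistency for this NP-hard constraint can be achieved in pseudo-polynomial time. The proof reduces the task to a shortest path problem with three resources and does not state a running time. Let $T$ be the number of periods and let $M$ bound the production capacities, the inventory capacities and the cost coefficients. A careful implementation of the reduction takes time $O(M^5T^3)$, and it can generate $\Omega(T^3)$ non-dominated labels when $M$ is constant.

We improve this theorem by achieving range consistency in time $\tO(M^9T^2)$, where $\tO$ hides powers of $\log(MT)$ (Theorem~\ref{th:main}). When only two cost variables are kept, we obtain $\tO(M^7T)$, whereas the shortest path method is quadratic in $T$. We then show that with three or four cost variables the exponent $2$ cannot be lowered, whatever the dependence on $M$, unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{th:lower}). The gain of a factor $T$ comes with a larger power of $M$, so the improvement concerns long horizons.

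\paragraph{The capacitated single-item lot-sizing problem}
A demand $d_t$ has to be met in each period $t\in\ints{1}{T}$, from production or from stock. Producing in period $t$ requires a setup of cost $s_t$ and costs $p_t$ per unit. Every unit left in stock after the period costs $h_t$. The quantity produced must lie in $\ints{\underline{\alpha_t}}{\overline{\alpha_t}}$ and the stock in $\ints{\underline{\beta_t}}{\overline{\beta_t}}$. The \LS{} constraint limits each of the three kinds of cost, as well as their sum. Filtering it is therefore a multi-criteria problem.

\paragraph{Literature review}
Most exact algorithms for lot-sizing minimize a single cost. The uncapacitated problem is polynomial \cite{wagner}. The capacitated problem is NP-hard and can be solved by Dynamic Programming (DP) in pseudo-polynomial time \cite{florian}. Shaw and Wagelmans \cite{shaw} remove from this DP a factor equal to the production capacity. Recent work gives polynomial algorithms for structured capacities \cite{mehiri} and for piecewise-concave costs \cite{papadopoulos}. A second criterion appears in lot-sizing with an emission cap, for which pseudo-polynomial algorithms and approximation schemes are known \cite{retel}. To our knowledge, no improvement of \cite[Theorem~2]{german} has been published.

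In CP, filtering by a forward and a backward pass over a DP graph is due to Trick \cite{trick}. Menana and Demassey \cite{menana} use Lagrangian relaxation on a layered graph with several costs, which gives an incomplete filtering. Sellmann \cite{sellmann} introduced consistency with respect to a slightly relaxed budget.

Our proofs borrow three ideas. Handler and Zang \cite{handler} close the duality gap of a constrained shortest path problem by examining paths that are nearly shortest for the Lagrangian cost. Grandoni, Ravi, Singh and Zenklusen \cite{grandoni} patch matchings together at a few cut points so as to respect several budgets. Bringmann and Cassis \cite{cassis} compute the $(\min,+)$-convolution of near-convex sequences through sumsets of thin sets. This is faster than the general $\tO(n^{3/2})$ algorithm for bounded monotone sequences of length $n$ \cite{chi}, and it is the closest precedent for our algorithm. What we add is the near-convexity of lot-sizing plans, the existence of one multiplier vector valid for all the values to be filtered, and the exact filtering algorithm that follows.

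Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:combine} shows how to combine production plans at small cost. Section~\ref{sec:filter} describes the filtering algorithm. Section~\ref{sec:complexity} proves the upper and lower bounds on its complexity.

\section{Preliminaries}
\label{sec:prelim}

This section recalls the constraint and the DP graph of \cite{german}.

\subsection{Production plans}

All the data are non-negative integers, and $M\ge2$ is an integer upper bound on $\overline{\alpha_t}$, $\overline{\beta_t}$, $p_t$, $h_t$ and $s_t$ for all $t$. The variables $X_t$, $Y_t$ and $I_t$ stand for the production, the setup and the final inventory of period $t$. Their domains are contained in $\ints{\underline{\alpha_t}}{\overline{\alpha_t}}$, $\{0,1\}$ and $\ints{\underline{\beta_t}}{\overline{\beta_t}}$. We write $\underline V$ and $\overline V$ for the smallest and largest values in the domain of a variable $V$. As in \cite{german}, the initial and final inventories are zero.

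\begin{definition}
A \textbf{plan} is a triple $\pi=(x,y,i)$ of integer vectors such that $i_0=i_T=0$ and, for all $t\in\ints1T$,
\begin{gather*}
i_{t-1}+x_t=d_t+i_t,\qquad x_t>0\Rightarrow y_t=1,\\
\underline{X_t}\le x_t\le\overline{X_t},\qquad
\underline{Y_t}\le y_t\le\overline{Y_t},\qquad
\underline{I_t}\le i_t\le\overline{I_t}.
\end{gather*}
\end{definition}

The four costs of a plan are, in this order, its production cost $\sum_tp_tx_t$, its holding cost $H(\pi)=\sum_th_ti_t$, its setup cost $\sum_ts_ty_t$, and their total. One period contributes at most $3M^2$ to each of them.

\subsection{The global constraint}

\LS{} has four cost variables $\mathit{Cp}$, $\mathit{Ch}$, $\mathit{Cs}$ and $C$. In Definition~2 of \cite{german} and in the proof of its Theorem~2, these variables act as budgets, through their upper bounds. We use the same reading.

\begin{definition}
\LS{} holds if $(X,Y,I)$ is a plan and each cost variable is at least the corresponding cost of this plan. We denote by $\LS_k$ any version of the constraint that keeps only $k$ of the four cost variables. Thus $\LS=\LS_4$.
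\end{definition}

A \emph{bound support} is an integer assignment that satisfies the constraint and respects the bounds of all the domains. The constraint is \emph{bound consistent} (BC) if the two bounds of each variable occur in bound supports. It is \emph{range consistent} (RC) if every value of every domain does.

We fix a version $\LS_k$. Since a redundant budget can be added, we assume $k\ge2$. We use the following notation.
\begin{itemize}
\item $c(\pi)\in\mathbb N^k$ lists the costs of $\pi$ that are kept.
\item $b\in\mathbb N^k$ lists the upper bounds of the cost variables. Entries larger than $3M^2T$ are replaced by $3M^2T$.
\item $a\in\{0,1\}^k$ has a $1$ for the holding cost and for the total cost, and a $0$ for the other costs.
\item $\one$ is the all-ones vector. Vectors are compared componentwise.
\end{itemize}
A \emph{solution} is a plan such that $c(\pi)\le b$.

\subsection{Dynamic programming}
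\label{sec:dp}

The DP graph has a node $(t,i)$ for each time $t\in\ints0T$ and each allowed inventory level $i$. An arc of period $t$ goes from $(t-1,i)$ to $(t,j)$ and carries a setup value $y$. It exists if the production $d_t+j-i$ and the setup $y$ are allowed together. There are $O(M^2T)$ arcs, and the plans are the paths from $(0,0)$ to $(T,0)$. The notation $c(\cdot)$ extends to arcs and to paths. We delete in linear time the nodes and arcs that lie on no plan, and we assume that some plan exists.

An arc is \emph{supported} if it lies on a solution. A value of $X_t$, $Y_t$ or $I_t$ has a bound support if and only if it is used by a supported arc of period $t$. Our task is thus to find the supported arcs.

The resource-constrained shortest path method stores at each node the non-dominated cost vectors of the paths reaching it. There is at most one for each pair of a production cost and a setup cost, hence $O(M^3T^2)$ per node. Extending them along all the arcs gives the bound $O(M^5T^3)$ quoted in the introduction.

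\section{Combining production plans}
\label{sec:combine}

In this section we build new plans from old ones. All the cost increases are $O(M^2)$, however long the horizon is.

\subsection{Shifting inventory between two plans}

Let $\pi=(x,y,i)$ and $\pi'=(x',y',i')$ be two plans and let $z_t=i'_t-i_t$. Then $z_0=z_T=0$, $|z_t|\le M$ and $z_t-z_{t-1}=x'_t-x_t$. Below, ``between'' includes the two ends, in either order.

\begin{definition}
A \textbf{shift} for $(\pi,\pi')$ is an integer sequence $g_0,\ldots,g_T$ such that each $g_t$ is between $0$ and $z_t$, and each $g_t-g_{t-1}$ is between $0$ and $z_t-z_{t-1}$.
\end{definition}

Given a shift $g$, let $\pi+g$ have inventories $i_t+g_t$ and productions $x_t+g_t-g_{t-1}$. Its setup is $y_t$ if $g_t=g_{t-1}$, and $\max\{y_t,y'_t\}$ otherwise. Each of these values is between those of $\pi$ and $\pi'$, so it respects the bounds. If the new production is positive, then $x_t$ or $x'_t$ is positive, and in both cases of the rule the setup equals $1$. Hence $\pi+g$ is a plan. The plan $\pi'-g$ is defined symmetrically.

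\begin{lemma}
\label{lem:shift}
For each $\tau\in\ints0T$ there is a shift $g^\tau$ with $g^\tau_\tau=z_\tau$ that is monotone on $\ints0\tau$ and on $\ints\tau T$. In particular, all its terms are between $0$ and $z_\tau$, and its total variation on each side of $\tau$ is at most $M$.
\end{lemma}

\begin{proof}
Changing all signs if necessary, assume $z_\tau\ge0$. Let
\[
g_t=\max\bigl\{0,\ \min\{z_{t'} \mid t' \text{ between } t \text{ and } \tau\}\bigr\}.
\]
This sequence is non-decreasing up to $\tau$ and non-increasing afterwards. Moreover $g_\tau=z_\tau$, and $g_t$ is between $0$ and $z_t$. Suppose that $g_t\ne g_{t'}$ for two consecutive times, where $t$ is the one closer to $\tau$. Then $g_t>0$ and $g_{t'}=\max\{0,z_{t'}\}$, so $z_t\ge g_t>g_{t'}\ge z_{t'}$. This is the required condition on the increments.
\end{proof}

A first consequence is that we can pass from one plan to another at any time. The transition may last many periods, so we place it on the side where it lowers the inventory.

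\begin{lemma}
\label{lem:join}
Let $\tau\in\ints0T$, and consider the sequence of arcs that follows $\pi$ in the periods $t\le\tau$ and $\pi'$ in the periods $t>\tau$. There is a plan such that, on every set of periods, each of its four costs exceeds that of the sequence by at most $2M^2$.
\end{lemma}

\begin{proof}
If $z_\tau\ge0$, follow $\pi$ up to time $\tau$ and then $\pi'-g^\tau$. If $z_\tau<0$, follow $\pi+g^\tau$ up to time $\tau$ and then $\pi'$. In both cases the two parts have the same inventory at time $\tau$, so they form a plan. Compared with the given sequence, no inventory has increased. The productions have changed by at most $M$ units in all, hence in at most $M$ periods. On any set of periods, the production cost and the setup cost therefore increase by at most $M^2$ each.
\end{proof}

\subsection{The cost of imposing an arc}

Forcing a plan through an arc can raise the holding cost by an amount proportional to $T$, because it may take a long time to dispose of excess stock. We show that this effect is described by a single number. For an arc $e$, let
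\[
\eta_e=\min\{H(\pi)\mid \pi\text{ is a plan through }e\}-\min\{H(\pi)\mid\pi\text{ is a plan}\}.
\]
We have $\eta_e\in\ints0{M^2T}$. A forward and a backward shortest path computation give all these numbers in time $O(M^2T)$.

\begin{theorem}
\label{th:arc}
Let $e$ be an arc.
\begin{itemize}
\item[(i)] For every plan $\pi$ there is a plan $\rho$ through $e$ with $c(\rho)\le c(\pi)+\eta_ea+6M^2\one$.
\item[(ii)] For every plan $\pi'$ through $e$ there is a plan $\rho'$ with $c(\rho')\le c(\pi')-\eta_ea+6M^2\one$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau$ be the period of $e$. Consider any plan $\pi$ and any plan $\pi'$ through $e$. Put $g_t=g^{\tau-1}_t$ for $t<\tau$ and $g_t=g^\tau_t$ for $t\ge\tau$. Since $g_\tau-g_{\tau-1}=z_\tau-z_{\tau-1}=x'_\tau-x_\tau$, the sequence $g$ is a shift, and its total variation is at most $3M$.

Let $\rho$ be the plan $\pi+g$, with its setup in period $\tau$ set to $y'_\tau$. This plan goes through $e$. Let $\rho'=\pi'-g$. From $\pi$ to $\rho$, the productions change by at most $3M$ units, and at most $2M+1\le3M$ setups change. So the production cost and the setup cost increase by at most $3M^2$ each. The same holds from $\pi'$ to $\rho'$. With $\delta=\sum_th_tg_t$ we have
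\[
H(\rho)=H(\pi)+\delta,\qquad H(\rho')=H(\pi')-\delta,
\]
and therefore
\[
c(\rho)\le c(\pi)+\delta a+6M^2\one,\qquad c(\rho')\le c(\pi')-\delta a+6M^2\one.
\]
For (i), choose $\pi'$ of minimum holding cost among the plans through $e$. As $\rho'$ is a plan, $\delta\le\eta_e$. For (ii), choose $\pi$ of minimum holding cost among all plans. As $\rho$ is a plan through $e$, $\delta\ge\eta_e$.
\end{proof}

\subsection{The cost vectors are nearly convex}

Let $Q$ be the convex hull of the cost vectors of all plans. We use the following theorem.

\medskip
\noindent\textbf{Property} (Hobby and Rice \cite{hobby})\textbf{.}
\textit{For integrable real functions $f_1,\ldots,f_n$ on $[0,T]$, there are points $0=\tau_0\le\tau_1\le\cdots\le\tau_{n+1}=T$ such that $\sum_{l=0}^n(-1)^l\int_{\tau_l}^{\tau_{l+1}}f_j=0$ for all $j$.}

\begin{theorem}
\label{th:convex}
For every $v\in Q$ there is a plan $\rho$ with $c(\rho)\le v+90M^2\one$.
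\end{theorem}

\begin{proof}
We start with the midpoint of two plans $\pi$ and $\pi'$. On $(t-1,t]$, let $f_1$, $f_2$ and $f_3$ be the differences between their production, holding and setup costs in period $t$. The Property gives three points $\tau_1\le\tau_2\le\tau_3$. Follow $\pi$ and $\pi'$ alternately, switching at these points and charging fractions of periods proportionally. Each of the four costs is then exactly the average of those of $\pi$ and $\pi'$.

Rounding the three points down to integers changes each cost by at most $3\cdot3M^2$. We then apply Lemma~\ref{lem:join} at the three points from left to right, each time to the plan built so far and to the plan that has to be followed next. The lemma holds on every set of periods, so the three errors add up to at most $6M^2$. We obtain a plan $\rho$ with
\begin{equation}
\label{eq:mid}
c(\rho)\le\tfrac12\bigl(c(\pi)+c(\pi')\bigr)+15M^2\one.
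\end{equation}

Next, for every $\theta\in[0,1]$ there is a plan $\rho_\theta$ with
\begin{equation}
\label{eq:segment}
c(\rho_\theta)\le\theta c(\pi)+(1-\theta)c(\pi')+30M^2\one.
\end{equation}
For dyadic $\theta$ we argue by induction on the denominator, starting from $\rho_0=\pi'$ and $\rho_1=\pi$. If $\theta\le1/2$, apply \eqref{eq:mid} to $\rho_{2\theta}$ and $\pi'$. Otherwise apply it to $\rho_{2\theta-1}$ and $\pi$. The error is at most $\frac12\cdot30M^2+15M^2=30M^2$. There are finitely many plans, so \eqref{eq:segment} extends to all $\theta$ by taking limits.

Finally, $Q$ has dimension at most $3$. By Carath\'eodory's theorem, $v$ is a convex combination of the cost vectors of at most four plans. We merge them one at a time, with three applications of \eqref{eq:segment}.
\end{proof}

\section{Filtering the \LS{} constraint}
\label{sec:filter}

This section shows how to find all the supported arcs. Algorithm~\ref{alg:filter} lists the steps. A Lagrangian bound first certifies that some arcs are supported. The other arcs are decided exactly by a time decomposition, which only needs to store cost vectors lying close to a hyperplane. Throughout, we set
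\[
W=102M^2 .
\]

\begin{algorithm}[h]
\caption{computing the supported arcs}
\label{alg:filter}
\begin{algorithmic}[1]
\State build the DP graph, and fail if there is no plan (\S\,\ref{sec:dp})
\State classify the arcs as safe or tight and compute $\lambda$ (\S\,\ref{sec:lagrange})
\State compute the inner tables, from the leaves to the root (\S\,\ref{sec:tables})
\State compute the outer tables, from the root to the leaves (\S\,\ref{sec:tables})
\State \Return the safe arcs and the tight arcs that pass the test of Lemma~\ref{lem:test}
\end{algorithmic}
\end{algorithm}

\subsection{One multiplier vector for all the arcs}
\label{sec:lagrange}

Let $\Sigma=\{\lambda\in\mathbb R^k\mid\lambda\ge0,\ \lambda\cdot\one=1\}$, and let $\varphi(\lambda)$ be the minimum of $\lambda\cdot c(\pi)$ over all plans. For $\eta\ge0$ define
\begin{equation}
\label{eq:gamma}
\gamma(\eta)=\min_{v\in Q}\ \max_{j}\ (v+\eta a-b)_j
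=\max_{\lambda\in\Sigma}\ \bigl\{\varphi(\lambda)+\lambda\cdot(\eta a-b)\bigr\}.
\end{equation}
The two expressions are equal by linear programming duality. Since $a\ge0$, the function $\gamma$ is non-decreasing.

\begin{lemma}
\label{lem:lp}
For $\eta\in\ints0{M^2T}$, the value $\gamma(\eta)$ and a rational maximizer $\lambda$ with $\tO(1)$ bits can be computed in time $\tO(M^2T)$.
\end{lemma}

\begin{proof}
We have to maximize $\zeta$ subject to $\lambda\in\Sigma$ and $\zeta\le\lambda\cdot(c(\pi)+\eta a-b)$ for all plans $\pi$. This linear program has at most five variables, and each inequality has $O(\log(MT))$ bits. A violated inequality is found by one shortest path computation in the DP graph. Given such a separation oracle, the ellipsoid method solves the program exactly, in oracle time polynomial in the number of variables and in the size of one inequality \cite[Theorem~6.4.9]{gls}. It thus makes $\tO(1)$ oracle calls, on numbers with $\tO(1)$ bits.
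\end{proof}

\begin{lemma}
\label{lem:bounds}
Let $e$ be an arc.
\begin{itemize}
\item[(i)] Some plan $\rho$ through $e$ satisfies $c(\rho)\le b+(\gamma(\eta_e)+96M^2)\one$.
\item[(ii)] Let $0\le\eta\le\eta_e$ and let $\lambda$ be a maximizer in \eqref{eq:gamma} for $\eta$. Then every plan $\pi$ through $e$ satisfies $\lambda\cdot c(\pi)\ge\lambda\cdot b+\gamma(\eta)-6M^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $v\in Q$ with $v+\eta_ea\le b+\gamma(\eta_e)\one$. Apply Theorem~\ref{th:convex} to $v$, then Theorem~\ref{th:arc}(i) to the resulting plan. For (ii), Theorem~\ref{th:arc}(ii) and $\lambda\cdot a\ge0$ give
\[
\lambda\cdot c(\pi)+6M^2\ \ge\ \varphi(\lambda)+\eta_e\,\lambda\cdot a\ \ge\ \varphi(\lambda)+\eta\,\lambda\cdot a\ =\ \lambda\cdot b+\gamma(\eta).\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:multiplier}
In time $\tO(M^2T)$ one can compute a vector $\lambda\in\Sigma$ and a partition of the arcs into \textbf{safe} and \textbf{tight} arcs with the following properties. Every safe arc is supported, and every plan $\pi$ through a tight arc satisfies
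\[
\lambda\cdot c(\pi)\ge\lambda\cdot b-W.
\]
\end{theorem}

\begin{proof}
Call $e$ safe if $\gamma(\eta_e)\le-96M^2$, and tight otherwise. Safe arcs are supported by Lemma~\ref{lem:bounds}(i). As $\gamma$ is non-decreasing, the partition is found by binary search, with $O(\log(MT))$ calls to Lemma~\ref{lem:lp}. If there is no tight arc, any vertex of $\Sigma$ will do. Otherwise let $\eta$ be the smallest value of $\eta_e$ over the tight arcs, and let $\lambda$ be a maximizer for this $\eta$. Then $\gamma(\eta)>-96M^2$, and Lemma~\ref{lem:bounds}(ii) applies to every tight arc.
\end{proof}

\subsection{Filtering the tight arcs by time decomposition}
\label{sec:tables}

Fix the vector $\lambda$ of Theorem~\ref{th:multiplier}, and call $\lambda\cdot c(P)$ the \emph{length} of a path $P$. All cost vectors belong to a lattice $\Lambda$, where $\Lambda=\mathbb Z^k$ if $k\le3$ and $\Lambda=\{v\in\mathbb Z^4\mid v_4=v_1+v_2+v_3\}$ if $k=4$. A vector of $\Lambda$ is determined by its first $r=\min\{k,3\}$ coordinates.

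We halve the horizon recursively, down to single periods. This gives a balanced binary tree whose vertices we call \emph{spans}. Let $N$ be a span made of the periods $t_1+1,\ldots,t_2$, and put $|N|=t_2-t_1$. For two nodes $(t_1,i)$ and $(t_2,j)$ of the DP graph, we define:
\begin{itemize}
\item an \emph{inner path}, as a path from $(t_1,i)$ to $(t_2,j)$;
\item a \emph{completion}, as a path from $(0,0)$ to $(t_1,i)$ together with a path from $(t_2,j)$ to $(T,0)$. Its cost vector is the sum of those of the two paths;
\item $\inn_N(i,j)$ and $\out_N(i,j)$, as the minimum lengths of an inner path and of a completion. The first is $+\infty$ if there is no inner path, and the second is always finite.
\end{itemize}

\begin{definition}
The \textbf{inner table} $A_N(i,j)$ is the set of the cost vectors $v$ of inner paths that satisfy
\begin{equation}
\label{eq:A}
\lambda\cdot v\le\inn_N(i,j)+W.
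\end{equation}
The \textbf{outer table} $B_N(i,j)$ is the set of the vectors $v\in\Lambda$ that satisfy
\begin{equation}
\label{eq:B}
0\le v\le3M^2|N|\,\one,\qquad \lambda\cdot v\ge\lambda\cdot b-\out_N(i,j)-W,
\end{equation}
and for which some completion $K$ has $v+c(K)\le b$.
\end{definition}

\begin{lemma}
\label{lem:test}
Let $e$ be a tight arc from $(t-1,i)$ to $(t,j)$, and let $N$ be the span reduced to period $t$. Then $e$ is supported if and only if $c(e)\in B_N(i,j)$.
\end{lemma}

\begin{proof}
The shortest plan through $e$ has length $\lambda\cdot c(e)+\out_N(i,j)$. By Theorem~\ref{th:multiplier}, the vector $c(e)$ therefore satisfies \eqref{eq:B}. The remaining condition in the definition of $B_N(i,j)$ says that $e$ lies on a solution.
\end{proof}

The inner tables of a leaf are read from its arcs. At the root, the only completion is empty, so the outer table consists of the vectors $v\in\Lambda$ with $v\le b$ that satisfy \eqref{eq:B}. All the other tables follow from the next lemma, in which $U\pm V=\{u\pm v\mid u\in U,\ v\in V\}$.

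\begin{lemma}
\label{lem:rec}
Let $L$ and $R$ be the left and right halves of a span $N$, and let $m$ denote an inventory level at the time that separates them.
\begin{itemize}
\item[(i)] $A_N(i,j)$ consists of the vectors of $\bigcup_m\bigl(A_L(i,m)+A_R(m,j)\bigr)$ that satisfy \eqref{eq:A}.
\item[(ii)] $B_L(i,m)$ consists of the vectors of $\bigcup_j\bigl(B_N(i,j)-A_R(m,j)\bigr)$ that satisfy \eqref{eq:B} for $(L,i,m)$.
\item[(iii)] $B_R(m,j)$ consists of the vectors of $\bigcup_i\bigl(B_N(i,j)-A_L(i,m)\bigr)$ that satisfy \eqref{eq:B} for $(R,m,j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every vector of the union is the cost of an inner path. Conversely, if a path is within $W$ of the minimum length between its ends, then so is each of its two halves.

(ii) Let $v=v'-c(P)$, where $v'\in B_N(i,j)$ and $P$ is an inner path for $(R,m,j)$. Take a completion $K$ with $v'+c(K)\le b$. Then $K$ and $P$ form a completion for $(L,i,m)$, and $v+c(P)+c(K)\le b$. So $v\in B_L(i,m)$ whenever $v$ satisfies \eqref{eq:B}.

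Conversely, let $v\in B_L(i,m)$. For some $j$, its completion splits into an inner path $P$ for $(R,m,j)$ and a completion $K$ for $(N,i,j)$. Put $v'=v+c(P)$. Then $v'+c(K)\le b$ and $0\le v'\le3M^2|N|\,\one$. Since $\out_L(i,m)\le\out_N(i,j)+\inn_R(m,j)$, condition \eqref{eq:B} for $v$ gives
\begin{equation}
\label{eq:key}
\lambda\cdot v+\inn_R(m,j)\ \ge\ \lambda\cdot b-\out_N(i,j)-W.
\end{equation}
The left-hand side is at most $\lambda\cdot v'$, so $v'\in B_N(i,j)$. Moreover, $v'+c(K)\le b$ implies
\[
\lambda\cdot v+\lambda\cdot c(P)\ \le\ \lambda\cdot b-\out_N(i,j).
\]
Subtracting \eqref{eq:key} yields $\lambda\cdot c(P)\le\inn_R(m,j)+W$, that is, $c(P)\in A_R(m,j)$.

The proof of (iii) is symmetric.
\end{proof}

\subsection{Computing the tables}

A \emph{slab} is a set of the form $\{v\in\Lambda\mid\theta\le\lambda\cdot v\le\theta+W\}$. Each table lies in a known slab. For $A_N(i,j)$ we take $\theta=\inn_N(i,j)$. For $B_N(i,j)$ we take $\theta=\lambda\cdot b-\out_N(i,j)-W$, the upper limit being implied by $v+c(K)\le b$. The opposite of a slab is also a slab. The next lemma is where the factor $T$ is saved.

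\begin{lemma}
\label{lem:sumset}
Let $U$ and $V$ be subsets of two given slabs, with all coordinates at most $D$ in absolute value, where $1\le D\le3M^2T$. Then $U$, $V$ and $U+V$ have $O(D^{r-1}W)$ elements, and $U+V$ can be computed in time $\tO(D^{r-1}W)$.
\end{lemma}

\begin{proof}
On $\Lambda$ we have $\lambda\cdot v=\sum_{l\le r}\mu_lv_l$, where $\mu_l=\lambda_l$ if $k\le3$ and $\mu_l=\lambda_l+\lambda_4$ if $k=4$. The $\mu_l$ add up to at least $1$, so one of them, say $\mu_r$, is at least $1/3$. On each of the three sets, $\lambda\cdot v$ lies in a known interval of length at most $2W$. Once $v_1,\ldots,v_{r-1}$ are fixed, $v_r$ thus lies in a known interval of length at most $6W$. This proves the size bound. It also shows that $v_r$ can be recovered from its residue modulo $6W+1$.

Encode each $v\in U$ by the monomial with exponents
\[
\bigl(v_1+D,\ \ldots,\ v_{r-1}+D,\ v_r\bmod(6W+1)\bigr),
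\]
add these monomials, and do the same for $V$. The product of the two polynomials has $O(D^{r-1}W)$ coefficients of $O(\log(DW))$ bits each. It is computed in the stated time by Kronecker substitution and fast integer multiplication \cite{schonhage}. Its non-zero coefficients give, for the vectors of $U+V$, the first $r-1$ coordinates and the residue of the last one. This determines $U+V$.
\end{proof}

\section{Complexity}
\label{sec:complexity}

We now bound the running time of Algorithm~\ref{alg:filter} and show that its dependence on $T$ is optimal under SETH.

\subsection{Achieving range consistency}

\begin{theorem}
\label{th:main}
The values that have a bound support for \LS{} can be determined, for all the variables at once, in deterministic time $\tO(M^9T^2)$. In particular, starting from interval domains, RC and BC can be achieved in this time. For $\LS_k$ with $k\le2$, the time is $\tO(M^7T)$.
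\end{theorem}

\begin{proof}
By Theorem~\ref{th:multiplier} and Lemmas~\ref{lem:test} and~\ref{lem:rec}, Algorithm~\ref{alg:filter} returns exactly the supported arcs. Its first two steps take time $\tO(M^2T)$. The numbers $\out_N(i,j)$ come from a forward and a backward shortest path computation. The numbers $\inn_N(i,j)=\min_m\{\inn_L(i,m)+\inn_R(m,j)\}$ take time $\tO(M^3)$ per span. The outer table of the root is enumerated as in the proof of Lemma~\ref{lem:sumset}, in time $\tO((M^2T)^{r-1}W)$.

At a span $N$, Lemma~\ref{lem:rec} requires three sumsets for each triple $(i,m,j)$. We compute them by Lemma~\ref{lem:sumset} with $D=3M^2|N|$, and we form the unions by sorting. The time spent at $N$ is
\[
\tO\bigl(M^3\,(M^2|N|)^{r-1}\,M^2\bigr)=\tO\bigl(M^{2r+3}|N|^{r-1}\bigr).
\]
In a balanced tree, $\sum_N|N|^2=O(T^2)$ and $\sum_N|N|=\tO(T)$. The total is therefore $\tO(M^9T^2)$ for $r=3$ and $\tO(M^7T)$ for $r=2$.

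This filters $X$, $Y$ and $I$, and it decides whether a solution exists. A value of a cost variable has a bound support if and only if it is at least the minimum of that cost over all solutions. We find this minimum by binary search on the corresponding entry of $b$, with $O(\log(MT))$ further runs.

Finally, suppose that the domains were intervals. Every remaining value belongs to a bound support, and none of the values of this support has been removed. Hence the constraint is RC.
\end{proof}

The domains in the lot-sizing model of \cite{german} are intervals. If other constraints create holes, one call still removes exactly the values that have no bound support. When a bound jumps over a hole, the solver calls the filtering again, as it does for any propagator based on bounds.

The quadratic part of the algorithm is only needed for the last $O(M^2)$ units of the budgets. Without it, we obtain an additive form of approximated consistency \cite{sellmann}.

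\begin{corollary}
\label{cor:approx}
In time $\tO(M^2T)$ one can filter $X$, $Y$ and $I$ in such a way that no value with a bound support is removed, and every remaining value is used by a plan that exceeds each budget by at most $102M^2$.
\end{corollary}

\begin{proof}
Keep the values used by the arcs with $\gamma(\eta_e)\le6M^2$. These arcs are found by binary search. By Lemma~\ref{lem:bounds}(i), each of them lies on a plan as required. By Lemma~\ref{lem:bounds}(ii) with $\eta=\eta_e$, no other arc is supported.
\end{proof}

\subsection{A matching lower bound}

In \textsc{Subset Sum} we are given a target $Z$ and integers $w_1,\ldots,w_n\in\ints1Z$, and we ask whether some of them add up to $Z$. SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

\medskip
\noindent\textbf{Property} (Abboud, Bringmann, Hermelin and Shabtay \cite{abboud})\textbf{.}
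\textit{Under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that \textsc{Subset Sum} cannot be solved in time $O(Z^{1-\varepsilon}2^{\delta n})$.}

\begin{theorem}
\label{th:lower}
Consider any version $\LS_k$ with $k\ge3$, restricted to interval domains and to instances with $d_t=1$, $\overline{\alpha_t}=2$, $\overline{\beta_t}\le1$ and cost coefficients at most $16$. Let $0<\varepsilon<1$. If its satisfiability can be decided in time $O(T^{2-\varepsilon})$, then \textsc{Subset Sum} can be solved in time $n^{O(1)}Z^{1-\varepsilon/2}$ and SETH fails. The same conclusion holds if BC can be achieved in this time.
\end{theorem}

\begin{proof}
With interval domains, achieving BC empties a domain if and only if there is no solution. It is thus enough to treat satisfiability.

\emph{Two digits.} We first split the numbers into digits and enumerate the carry, a standard step (see e.g. \cite{lewi}). Let $q=\lfloor\sqrt Z\rfloor+1$ and write $w_l=qw'_l+w''_l$ with $0\le w'_l,w''_l<q$. A set $S\subseteq\ints1n$ has sum $Z$ if and only if
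\begin{equation}
\label{eq:digits}
\sum_{l\in S}w'_l=Z',\qquad\sum_{l\in S}w''_l=Z''
\end{equation}
for some non-negative integers $Z'$ and $Z''$ with $qZ'+Z''=Z$ and $Z''<nq$. There are at most $n$ such pairs. Let $m=\sum_l(w'_l+w''_l)$. We discard the pairs with $Z'+Z''>m$ and build one instance for each of the others.

\emph{The instance.} Choose three of the costs kept by the constraint. Their sum is a combination of the production, holding and setup costs with weights $\omega_p,\omega_h,\omega_s\in\{1,2\}$. We call this sum the weighted cost.

The horizon consists of $n$ blocks. Block $l$ has an opening period, then $w'_l$ pairs of periods of type P, then $w''_l$ pairs of type S, and a closing period. Hence $T\le4nq$. In all periods $d_t=1$, $X_t\in\ints02$ and $Y_t\in\{0,1\}$. The inventory must be $0$ after a closing period and belongs to $\{0,1\}$ otherwise. Table~\ref{tab:costs} gives the costs. Its entries are even, so $p_t$, $h_t$ and $s_t$ are integers.

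\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Period & $\omega_pp_t$ & $\omega_hh_t$ & $\omega_ss_t$\\
\hline
opening or closing & 6 & 0 & 0\\
first of a pair of type P & 2 & 0 & 12\\
first of a pair of type S & 0 & 0 & 16\\
second of a pair & 0 & 4 & 12\\
\hline
\end{tabular}
\caption{Weighted cost coefficients in the reduction}
\label{tab:costs}
\end{table}

\emph{Plans of minimum weighted cost.} Let $(i,i',i'')$ be the inventories before, in the middle of, and after a pair. We claim that the weighted cost of the pair is at least $16+6(i''-i)$. We also claim that equality holds exactly when the pair has a single setup and its pattern is $(0,1,0)$ or $(1,0,1)$.

At least one setup is needed, since the demand of the pair is $2$ and $i\le1$. Two setups cost at least $24>22$. With a single setup, the inventory falls from $1$ to $0$ in the other period, which leaves four patterns. The patterns $(0,1,0)$ and $(1,0,1)$ cost exactly $16$. The patterns $(1,0,0)$ and $(1,1,0)$ cost at least $12>10$. This proves both claims.

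Let $j$ be the inventory before the first pair of block $l$ and $j'$ the inventory after its last pair. The opening and closing periods together cost $6(1+j)+6(1-j')$. When we add the inequalities of the pairs, the inventory terms cancel, so the block costs at least $12+16(w'_l+w''_l)$. Every plan therefore has weighted cost at least $12n+16m$.

Consecutive pairs share an inventory level. Equality thus holds exactly when every pair has a single setup and, in each block, the patterns are either all $(0,1,0)$ or all $(1,0,1)$. Let $S$ be the set of the blocks of the first kind. Every set $S$ arises from such a plan, and the weighted production, holding and setup costs of this plan are
\begin{equation}
\label{eq:pure}
12n+4\sum_{l\in S}w'_l,\qquad 4m-4\sum_{l\in S}(w'_l+w''_l),\qquad 12m+4\sum_{l\in S}w''_l .
\end{equation}

\emph{The budgets.} For the cost variables that are kept, we set
\[
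\overline{\mathit{Cp}}=\frac{12n+4Z'}{\omega_p},\qquad
\overline{\mathit{Ch}}=\frac{4(m-Z'-Z'')}{\omega_h},\qquad
\overline{\mathit{Cs}}=\frac{12m+4Z''}{\omega_s},
\]
and we let $\overline C$ be the sum of these three numbers. By \eqref{eq:pure}, a set $S$ that satisfies \eqref{eq:digits} gives a solution.

Conversely, the three chosen budgets add up to $12n+16m$. A solution therefore has minimum weighted cost and meets these three budgets with equality. Any three of the four costs determine the fourth, so \eqref{eq:pure} shows that its set $S$ satisfies \eqref{eq:digits}.

Solving the at most $n$ instances takes time $O(n(nq)^{2-\varepsilon})=n^{O(1)}Z^{1-\varepsilon/2}$. By the Property, this contradicts SETH.
\end{proof}

The same blocks show that storing all non-dominated labels takes cubic time. Take unit weights, and alternate blocks that have one pair of type P with blocks that have one pair of type S. After $2l$ blocks, \eqref{eq:pure} gives $(l+1)^2$ different cost vectors. All of them have minimum total cost, so none is dominated. Summing over $l$ gives $\Omega(T^3)$ labels.

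\section{Conclusion}

We have strengthened the pseudo-polynomial bound consistency theorem of German, Cambazard, Gayon and Penz. We first showed that production plans can be combined with an error independent of the horizon. We then derived a range consistency algorithm whose exponent in $T$ is $1$ with at most two cost variables and $2$ with three or four. Finally, we proved that the exponent $2$ is optimal under SETH.

These results have limits. We have not implemented the algorithm, and its bound is smaller than $O(M^5T^3)$ only when $T$ is large compared with $M^4$. As in the DP of \cite{german}, the running time depends on the inventory capacities, and we do not know the best exponent of $T$ when storage is unlimited. Section~\ref{sec:combine} also uses intermediate production quantities. It therefore does not give arc consistency when the production domains have holes, as they do under batching constraints. These three points are natural directions for further work.

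\begin{thebibliography}{99}

\bibitem{abboud}
A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay.
SETH-based lower bounds for Subset Sum and Bicriteria Path.
\emph{ACM Transactions on Algorithms}, 18(1):6:1--6:22, 2022.

\bibitem{lewi}
A.~Abboud, K.~Lewi, and R.~Williams.
Losing weight by gaining edges.
In \emph{ESA}, pages 1--12, 2014.

\bibitem{cassis}
K.~Bringmann and A.~Cassis.
Faster 0-1-Knapsack via near-convex min-plus-convolution.
In \emph{ESA}, 2023.

\bibitem{chi}
S.~Chi, R.~Duan, T.~Xie, and T.~Zhang.
Faster min-plus product for monotone instances.
In \emph{STOC}, 2022.

\bibitem{florian}
M.~Florian, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan.
Deterministic production planning: algorithms and complexity.
\emph{Management Science}, 26(7):669--679, 1980.

\bibitem{german}
G.~German, H.~Cambazard, J.-P. Gayon, and B.~Penz.
A global constraint for the capacitated single-item lot-sizing problem.
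arXiv:1907.02405, 2019.

\bibitem{grandoni}
F.~Grandoni, R.~Ravi, M.~Singh, and R.~Zenklusen.
New approaches to multi-objective optimization.
\emph{Mathematical Programming}, 146:525--554, 2014.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{handler}
G.~Y. Handler and I.~Zang.
A dual algorithm for the constrained shortest path problem.
\emph{Networks}, 10(4):293--309, 1980.

\bibitem{hobby}
C.~R. Hobby and J.~R. Rice.
A moment problem in $L_1$ approximation.
\emph{Proceedings of the American Mathematical Society}, 16(4):665--670, 1965.

\bibitem{mehiri}
E.-M. Mehiri, N.~Absi, and E.~Suzanne.
Grid theory and polynomiality in dynamic lot-sizing.
arXiv:2610.03559, 2026.

\bibitem{menana}
J.~Menana and S.~Demassey.
Sequencing and counting with the multicost-regular constraint.
In \emph{CPAIOR}, 2009.

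\bibitem{papadopoulos}
K.~Papadopoulos.
Monge matrix searching for lot sizing with piecewise-concave production costs.
arXiv:2610.03277, 2026.

\bibitem{retel}
M.~J. Retel~Helmrich, R.~Jans, W.~van~den Heuvel, and A.~P.~M. Wagelmans.
The economic lot-sizing problem with an emission capacity constraint.
\emph{European Journal of Operational Research}, 241(1):50--62, 2015.

\bibitem{schonhage}
A.~Sch\"onhage and V.~Strassen.
Schnelle Multiplikation gro{\ss}er Zahlen.
\emph{Computing}, 7:281--292, 1971.

\bibitem{sellmann}
M.~Sellmann.
Approximated consistency for knapsack constraints.
In \emph{CP}, 2003.

\bibitem{shaw}
D.~X. Shaw and A.~P.~M. Wagelmans.
An algorithm for single-item capacitated economic lot sizing with piecewise linear production costs and general holding costs.
\emph{Management Science}, 44(6):831--838, 1998.

\bibitem{trick}
M.~A. Trick.
A dynamic programming approach for consistency and propagation for knapsack constraints.
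\emph{Annals of Operations Research}, 118:73--84, 2003.

\bibitem{wagner}
H.~M. Wagner and T.~M. Whitin.
Dynamic version of the economic lot size model.
\emph{Management Science}, 5(1):89--96, 1958.

\end{thebibliography}

\end{document}
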